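# Learning Bounded-Width Hidden Birth–Death Chains from Sample Executions

Claude

*Autonomous unpublished manuscript*

## Abstract

A system observed through its logs often contains a component, such as a queue, that changes state without producing events. We study continuous-time Markov chains (CTMCs) that pass through $n$ stages, each with its own unknown rates, while a hidden component moves on a fixed finite directed graph $G$. The set of visible state labels is also fixed.

If every strongly connected component of $G$ is a birth–death path, a state merging algorithm learns the distribution of timed traces in total variation, from passive samples and in polynomial time. It needs no separation, nonsingularity or mixing assumption and no bound on the rates. For every other $G$, given at least two state labels, the problem is at least as hard as learning parity with noise. The positive result rests on a structure theorem: total positivity forces the trace distribution to be stably determined by its correlations of bounded order.

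## 1. Introduction

One way to verify a deployed stochastic system is to learn a model from its executions and pass that model to a model checker. Sen, Viswanathan and Agha [20] developed this approach for CTMCs by adapting state merging [2] to timed traces. Their guarantee holds in the limit, and they ask how much confidence can be placed in a model learned from a finite sample. They also assume that every transition is logged and that the labels determine the state. That assumption excludes an unobserved queue whose length affects the visible events. Continuous-time hidden Markov models allow such components and are used in performance evaluation [21].

The obstacle to an efficient guarantee is that a chain with two hidden values per stage can generate noisy parities [13]. Known algorithms avoid it by assuming distinguishable states [18, 4] or well-conditioned matrices [15, 9], or by making conditional queries [10, 14]. Two classical families can be learned passively with no such assumption: two-state Markov models on trees [5], and mixtures of a bounded number of product distributions [8], in which the hidden value never changes. Mossel and Roch [15] point out that hidden Markov models with four states and position-dependent matrices already contain noisy parity.

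We determine which hidden motions are harmless. Our systems pass through $n$ stages and emit one timed event per stage. A hidden component moves on a fixed graph $G$, and the rates of different stages need not be related. The set of visible state labels is fixed. Call $G$ *path-like* if each of its strongly connected components is a path with edges in both directions, possibly a single vertex. We prove three results.

- If $G$ is path-like, the joint distributions of boundedly many events determine the distribution of whole traces, with polynomial stability (Theorem 2).
- If $G$ is path-like, state merging learns that distribution in polynomial time, whatever the rates are (Theorem 3). The output is a CTMC of polynomial size, though not in general one over $G$. The degree of the polynomial depends on the size of $G$ and the number of state labels.
- If $G$ is not path-like and there are at least two state labels, learning is at least as hard as noisy parity (Theorem 10).

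In discrete time, the positive result covers every position-dependent hidden Markov model with boundedly many states, totally nonnegative transition matrices and arbitrary emissions. It also covers bounded mixtures of such models. Mixtures of products are the case of identity transitions. For that case Chen and Moitra [3] prove stable determination by low-order moments, and the algorithm of [8] is proper, which ours is not.

Birth–death kernels are totally nonnegative [12], but this alone does not prevent cancellation. The totally nonnegative matrices $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ and $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ send the row vector $(1,-1)$ to opposite vectors, which is one step of a parity computation. We show that such steps cannot be repeated indefinitely, even in a quotient of a subspace. This follows from a bound on sign changes of minors that arose in work on the Grassmann convexity conjecture [19]. We then turn this exact statement about a bounded number of steps into a stable statement about $n$ steps.

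Section 2 defines the model and Section 3 gives the algorithm. Section 4 proves it correct. Section 5 contains examples and lower bounds, and Section 6 concludes.

## 2. Preliminaries

Let $G$ be a directed graph on a finite set $Z$ of hidden values, and let $E_{zz'}$ denote a matrix unit. A *$G$-kernel* is a product of nonnegative diagonal matrices and matrices $I+tE_{zz'}$, where $t\ge0$ and $zz'$ is an edge of $G$.

**Definition 1** *An $n$-stage CTMC over $G$, with state labels $L$ and edge labels $\Sigma$, has states $(i,l,z)$ with $1\le i\le n+1$, $l\in L$ and $z\in Z$. It consists of*

- *an initial distribution $\pi$ on the states of stage $1$;*
- *matrices $U_{i,l}$, whose off-diagonal entries are supported on $G$ and are the rates of silent transitions from $(i,l,z)$ to $(i,l,z')$;*
- *$G$-kernels $R_{i,l,a,l'}$, whose entries are the rates of $a$-labeled transitions from $(i,l,z)$ to $(i+1,l',z')$.*

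*The diagonal of $U_{i,l}$ holds the negated total exit rates. From every state of a stage $i\le n$, a labeled transition occurs almost surely. Stage $n+1$ is terminal.*

We call $w=|L||Z|$ the *width*. Constants written $C$, $c$ or $O(\cdot)$ depend only on $w$.

**Traces and Probability Space** A trace is a sequence of $n$ *letters* $x_i=(l,a,l',t)$. Each records the labels of one labeled transition and the time spent in the stage that it leaves. Hidden values and silent transitions are not recorded. The trace has density $\pi K_1(x_1)\cdots K_n(x_n)\mathbf 1$, where
$$K_i(l,a,l',t)=E_{ll'}\otimes e^{tU_{i,l}}R_{i,l,a,l'} .$$
We write $\|\cdot\|$ for the $L^1$ norm of a signed measure.

**Total Nonnegativity** A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use three classical facts [6, 7, 11].

- (T1) Products, submatrices and limits of TN matrices are TN.
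- (T2) A square matrix is TN exactly when it is a product of nonnegative diagonal matrices and matrices $I+tE_{i,i\pm1}$ with $t\ge0$. An invertible TN matrix is a product of matrices $I+tE_{i+1,i}$ with $t\ge 0$, followed by an upper triangular TN matrix with positive diagonal.
- (T3) If $x_1<\dots<x_m$ and $0<\delta<1$, the matrix $(\delta^{(x_i-x_j)^2})_{i,j}$ is invertible and TN.

Fix a partition of $Z=\{1,\dots,|Z|\}$ into intervals. A nonnegative matrix is *ordered* if it is block upper triangular with TN diagonal blocks. Ordered matrices are closed under products and limits, and their principal submatrices are ordered.

If $G$ is path-like, list its components in topological order and number each one along its path. Then every $G$-kernel is ordered. By the Lie product formula, so is $e^{tU_{i,l}}$.

## 3. Learning Staged CTMCs

### 3.1. Generating Samples

The learner receives independent traces and has no control over the system. It treats time on a logarithmic scale with resolution $\gamma$. *Rounding* replaces each time $t$ by the integer $k=\lfloor(\log t)/\gamma\rfloor$. *Smoothing* replaces each such integer by an independent Erlang time with $\lceil1/\gamma\rceil$ phases and mean $e^{k\gamma}$.

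**Lemma 1** *Let $G$ be path-like and let $0<\gamma,\zeta\le1/2$.*

*(a) Rounding followed by smoothing changes the trace distribution by at most $Cn\sqrt\gamma$.*

*(b) For each stage there is a set of at most $C\gamma^{-1}\log(1/\zeta)$ integers that contains the rounded time with probability at least $1-\zeta$, from whichever state the stage is entered.*

**Proof:** (a) Fix a stage and labels, and put $f_{zz'}(t)=(e^{tU}R)_{zz'}$. The entries of $e^{(t-s)U}$ lie in $[0,1]$, so $f_{zz'}(t)\le\sum_yf_{yz'}(s)$ for all $s\le t$. Integrating over $s$, as in the discrete argument of [16], gives
$$tf_{zz'}(t)\le\sum_y\int_0^\infty f_{yz'} .$$
Summed over $a,l',z'$, the right side equals $|Z|$.

The diagonal blocks of $U$ are tridiagonal with nonnegative off-diagonal entries, so $U$ has real spectrum. Thus $(tf_{zz'})'$ is an exponential polynomial with real exponents and order at most $2|Z|$. By Rolle's theorem it vanishes identically or has fewer than $2|Z|$ zeros. Hence the joint density of $(a,l',z',\log t)$ has total variation at most $C$ in its last variable. Shifting $\log t$ by $h$ therefore changes this joint law by at most $C|h|$.

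Let $\Gamma$ be Erlang with $\lceil1/\gamma\rceil$ phases and mean $1$. Then $\mathbb E|\log\Gamma|=O(\sqrt\gamma)$, so adding $\log\Gamma$ to $\log t$ costs $O(\sqrt\gamma)$. The density of $\log\Gamma$ is unimodal with maximum $O(\gamma^{-1/2})$, so a further shift of at most $\gamma$ costs another $O(\sqrt\gamma)$. These errors add over the stages.

(b) Let $T$ be the duration of the stage from a given state, and let $Y$ be an independent unit exponential. Then $F(s)=\Pr[Y/T>s]=\mathbb Ee^{-sT}$ is a monotone rational function of degree at most $|Z|$. Let $r_j$ be the moduli of its nonzero zeros and poles, and let $\rho$ be large.

On an interval whose points differ from every $r_j$ by a factor of at least $\rho$, we have $F(s)=As^k(1+O(1/\rho))$ for a constant $A$ and an integer $k$. If $k=0$, then $F$ varies by $O(1/\rho)$ there. If $k\ne0$, the bound $F\le1$ gives $F=O(1/\rho)$ once a further factor $\rho$ is removed from each end.

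So $Y/T$ lies in $\bigcup_j[r_j\rho^{-2},r_j\rho^2]$ except with probability $O(1/\rho)$. Likewise $Y\in[1/\rho,\rho]$ except with probability $O(1/\rho)$. Take $\rho=C/\zeta$ and form the union over the $w$ starting states. ∎

### 3.2. Definitions

**Definition 2** *For trace distributions $P$ and $P'$, let $\Delta_d(P,P')$ be the maximum of $\|P_S-P'_S\|$ over all sets $S$ of at most $d$ stages. Here $P_S$ is the joint distribution of the letters at the stages in $S$.*

The stages in $S$ need not be adjacent. The following theorem justifies using $\Delta_d$ as the compatibility test for merging.

**Theorem 2** *For every $w$ there are constants $c$ and $d=2^{O(w^3)}$ with the following property. Let $P$ and $P'$ be the trace distributions of two $n$-stage CTMCs of width at most $w$ over path-like graphs, with the same label sets. Then for all $0<\varepsilon\le1/2$,*
$$\|P-P'\|\le\varepsilon+(n/\varepsilon)^c\,\Delta_d(P,P').$$

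In particular, equal correlations of order $d$ imply $P=P'$, however long the traces are.

### 3.3. Learning Algorithm

The algorithm in Figure 1 builds a deterministic automaton on rounded letters one layer at a time, as in [18]. It differs from earlier merging algorithms in its compatibility test.

```
algorithm learnStagedCTMC
Input:  n, a source of traces, parameters γ, η, N0, N1
Output: a CTMC
begin
  let layer 0 consist of one node
  for i = 1 to n do
    draw N0·N1 fresh traces and round them
    for each node q of layer i-1 do
      p̂(q,·) ← empirical law of letter i among the traces reaching q
    for each pair (q,x) matched by at least N0 traces do
      F̂ ← empirical law of the suffixes of these traces
      if a node q' of layer i stores a law within 4η of F̂ in Δ_d then
        δ(q,x) ← q'
      else
        add a node q' storing F̂ to layer i;  δ(q,x) ← q'
    send all other pairs to a sink
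  return the smoothing of the automaton (δ, p̂)
end
```

Figure 1. State merging by correlations of bounded order

The sink emits arbitrary letters, and so does any node that no trace reaches. The smoothed automaton is a CTMC. On entering $q$ it chooses a rounded letter according to $\hat p(q,\cdot)$ and runs through the phases of that letter's Erlang time. On leaving the last phase it emits the letter's labels.

### 3.4. Complexity

We count the rounding of a time stamp as one operation.

**Theorem 3** *Fix a path-like graph $G$ and a set $L$ of state labels. With suitable parameters, the algorithm has the following guarantee for every $n$-stage CTMC over $G$ and all $0<\varepsilon,\alpha\le1/2$. It uses $(n|\Sigma|/\varepsilon)^{C}\log(1/\alpha)$ traces and time polynomial in this number. With probability at least $1-\alpha$, the trace distribution $\hat P$ of its output satisfies $\|P-\hat P\|\le\varepsilon$.*

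For this class, Theorem 3 supplies the quantified confidence requested in [20]. With confidence $1-\alpha$, the learned model gives the probabilities of all measurable properties of timed traces simultaneously to within $\varepsilon$.

## 4. Learning in Polynomial Time

We first show that ordered matrices cannot compute long parities. We then make this statement stable, extend it to traces of any length, and analyze the algorithm.

### 4.1. Sign Changes

**Lemma 4** *For $0\le k\le m$ there is a linear order on the $k$-subsets of $\{1,\dots,m\}$ with the following property. For a $k\times m$ matrix $Y$ of rank $k$, let $\operatorname{sgn}Y$ be the sign of its first nonzero maximal minor, the empty minor being $1$. If $X_1,\dots,X_p$ are invertible and TN, then the sequence $\operatorname{sgn}(YX_1\cdots X_j)$, $0\le j\le p$, changes sign fewer than $6^m$ times.*

Step 1 below is, apart from the value of the bound, the finiteness theorem of Saldanha, Shapiro and Shapiro [19]. We include a short proof.

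**Proof:** *Step 1: elementary moves.* Let $Y$ evolve along a path with finitely many segments. On each segment, column $i+1$ is added at unit speed to column $i$, for some $i$. Let $W$ be the minor on columns $1,\dots,k$. We show that $W$ changes sign at most $b_m$ times, where $b_1=0$ and $b_m=6b_{m-1}+1<6^m$.

If $k=0$ or $k=m$, then $W$ is constant. Otherwise, use row operations to make the last column vanish outside the last row. This column never changes. Let $Y^-$ consist of the first $k-1$ rows, and put
$$W_1=\det Y^-[1,\dots,k-1],\quad W_2=\det Y^-[2,\dots,k],\quad W_3=\det Y[2,\dots,k+1],$$
where the brackets list columns.

Sign changes survive small perturbations of the initial matrix. We may therefore perturb it, keeping the zeros of the last column, so that $W_1,W_2,W_3$ are nonzero at all endpoints of segments. These minors are affine on each segment, so each of their zeros is a sign change. Each is the leading minor of a path with $m-1$ columns: delete the last column for $W_1$, and the first column for $W_2$ and $W_3$. By induction they have at most $3b_{m-1}$ zeros in total.

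The minors $W$ and $W_2$ change only on segments with $i=k$. Append the row $(1,0,\dots,0)$ to the first $k+1$ columns of $Y$, and apply the Desnanot–Jacobi identity to the last two rows and columns. On those segments this gives
$$(W/W_2)'=\pm\,W_1W_3/W_2^2,$$
with a sign that depends only on $k$. So $W/W_2$ is monotone between consecutive zeros of $W_1W_2W_3$. Thus $W$ changes sign at most once in each such interval and at most once across each zero. The total is at most $6b_{m-1}+1$.

*Step 2: general matrices.* Take $H_\delta=(\delta^{(x_i-x_j)^2})$ as in (T3), with algebraically independent $x_i$. As $\delta\to0$ it tends to $I$. Its minor on rows $J=\{j_1<\dots<j_k\}$ and the first $k$ columns is asymptotic to $\delta^{e(J)}$, where $e(J)=\sum_r(x_{j_r}-x_r)^2$. These exponents are distinct, and we order the subsets by increasing exponent. By the Cauchy–Binet formula, the leading minor of $YH_\delta$ has sign $\operatorname{sgn}Y$ for small $\delta$.

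Choose $\delta_p,\delta_{p-1},\dots,\delta_0$ in this order, each sufficiently small. Put $Y'=YH_{\delta_0}$ and $X'_j=X_jH_{\delta_j}$. Then for every $j$, the leading minor of $Y'X_1'\cdots X_j'$ has sign $\operatorname{sgn}(YX_1\cdots X_j)$.

By (T2), write $X'_1\cdots X'_j=S_jV_j$, where $V_j$ is upper triangular and TN with positive diagonal. Applying (T2) to $V_jX'_{j+1}$, we can take $S_{j+1}$ to be $S_j$ followed by elementary moves. The factor $V_j$ does not affect the sign of the leading minor, so Step 1 applies. ∎

### 4.2. Parities

Let $\mathcal C$ be the set of $w\times w$ matrices $E_{ll'}\otimes X$ with $X$ ordered. It is a closed semialgebraic set, and it is closed under products and nonnegative scalar multiples.

Consider a sequence of finite families $(M_a)$ of matrices. A *word* $v$ selects one letter from each family, and $M_v$ is the product of the selected matrices.

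**Definition 3** *A* parity of length $D$ *consists of $D$ families and a linear functional $\varphi$ with two properties. The function $\nu(v)=\varphi(M_v)$ is not identically zero, and it sums to zero over any one position when the other positions are fixed.*

**Proposition 5** *There is $D=2^{O(w^2)}$ such that no parity of length $D$ has all its matrices in $\mathcal C$.*

**Proof:** We first treat ordered matrices of size $m=|Z|$.

*Case of invertible matrices.* Suppose there is a parity of length $D_0=(2m^2+1)(2\cdot6^m+1)$. Let $V_j$ be the span of the products $M_u$ over the first $j$ positions. Let $N_j$ consist of those $Y\in V_j$ with $\varphi(YM_v)=0$ for every continuation $v$. Then $N_j\ne V_j$. Each matrix at position $j+1$ maps $V_j$ into $V_{j+1}$ and $N_j$ into $N_{j+1}$. The sum of these matrices maps $V_j$ into $N_{j+1}$.

Filter the space of matrices, one row and one interval of $Z$ at a time, by subspaces invariant under right multiplication by ordered matrices. On each quotient of this filtration, an ordered matrix acts by one of its TN diagonal blocks. The subspaces that $V_j$ and $N_j$ induce in the quotients obey the same inclusions. Their dimensions are nondecreasing in $j$ and sum to at most $2m^2$.

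Hence all these dimensions are constant over some run of $2\cdot6^m$ positions. Choose a quotient in which the two induced subspaces $N\subset V$ differ. Along the run, each letter maps $N$ and $V$ *onto* their successors $N'$ and $V'$.

For $y\in V\setminus N$, let the rows of $Y$ be a basis of $N$, and put
$$\chi(N,y)=\operatorname{sgn}Y\cdot\operatorname{sgn}\begin{pmatrix}Y\\y\end{pmatrix}.$$
This does not depend on the basis. The vectors $yM_a$ lie outside $N'$, but their sum lies in $N'$. Maximal minors are linear in the last row, and a sum of lexicographically positive vectors is nonzero. So $\chi(N',yM_a)$ takes both signs as $a$ varies.

We can therefore choose letters that reverse $\chi$ at every position of the run. One of its two factors then changes sign at least $6^m$ times, contradicting Lemma 4.

*Case of arbitrary ordered matrices.* We cut at singular letters and induct on $m$, a device familiar from counter-free automata [22]. The case $m=0$ is trivial. Apply the identity
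$$\begin{pmatrix}A&B\\0&A'\end{pmatrix}=\begin{pmatrix}I&0\\0&A'\end{pmatrix}\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&I\end{pmatrix}$$
repeatedly, and then apply (T2). This shows that a singular ordered matrix has the form $X\Pi X'$, where $X$ and $X'$ are ordered and $\Pi$ sets one coordinate to zero.

Let $D'$ be the bound for size $m-1$, and put $s=2m(D'+1)$. Suppose there is a parity of length $s(D_0+1)$. Among the words with $\nu\ne0$, choose one with the largest number of singular letters.

Suppose first that it has at least $s$ singular letters. Then $D'+1$ of them are pairwise nonadjacent and have the same $\Pi$. Leave one position free between each consecutive two, and fix all other letters. The products between successive copies of $\Pi$ become ordered matrices of size $m-1$. They form a parity of length $D'$, which is impossible.

Otherwise the word has $D_0$ consecutive invertible letters. Fix all letters outside this run. By maximality, $\nu$ vanishes whenever a singular letter is used inside the run. Deleting the singular letters therefore leaves a parity of invertible matrices of length $D_0$, which is also impossible. The recursion gives a bound of $2^{O(m^2)}$.

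*State labels.* Given a parity in $\mathcal C$ of length $2k+1$, fix the odd positions of a word with $\nu\ne0$. At an even position, only letters whose state labels match their neighbors contribute. Absorbing the fixed factors gives a parity of ordered matrices of length $k$. ∎

### 4.3. Stability

Fix $D$ as in Proposition 5. A *block* is a finite family in $\mathcal C$ whose sum $A$ is substochastic. Consecutive blocks can be regarded as a single block.

Let $|X|$ be the sum of the absolute values of the entries of $X$. This norm is submultiplicative, and $\sum_v|YM_v|\le|Y|$. For a function $f$ from words to $[-1,1]$, put $X(f)=\sum_vf(v)M_v$. Let $\mathcal K_j$ be the convex hull of the matrices $X(f)$ for which $f$ depends on at most $j$ blocks.

**Definition 4** *A sequence of blocks is $(j,K,\varepsilon)$-*tame *if there are weights $g_v\ge0$ and matrices $\tilde M_v\in g_v\mathcal K_j$ such that $\sum_vg_v\le K$ and $\sum_v|M_v-\tilde M_v|\le\varepsilon$.*

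**Lemma 6** *A single block is $(1,w^2,0)$-tame.*

**Proof:** Following Auerbach, choose from $\mathcal K_1$ a basis of its span that has maximum volume. Each coordinate functional $e$ of this basis is bounded by $1$ on $\mathcal K_1$. Taking $f(a)$ to be the sign of $e(M_a)$ gives $\sum_a|e(M_a)|\le1$. Let $g_a=\sum_e|e(M_a)|$. ∎

For $D$ blocks, let $\mathcal G$ be the set of products $X(f_1)\cdots X(f_D)$, with one factor for each block, in which some $f_s$ is identically $1$.

**Lemma 7** *For any $D$ blocks and any $0<\varepsilon\le1/2$, we can write $M_v=\sum_i\lambda_{v,i}X_{v,i}+E_v$, where*
$$X_{v,i}\in\mathcal G,\qquad\sum_{v,i}|\lambda_{v,i}|\le\varepsilon^{-c},\qquad\sum_v|E_v|\le\varepsilon .$$

**Proof:** We use the Łojasiewicz inequality [1, Corollary 2.6.7]: if $F$ and $H$ are continuous semialgebraic functions on a compact semialgebraic set, and $F$ vanishes wherever $H$ does, then $|F|^c\le C|H|$ for some constants $c$ and $C$.

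Put $p=w^2+1$. Our compact set consists of $D$ blocks of $2p$ matrices each, together with a functional $\varphi$ whose coefficients lie in $[-1,1]$. Let $F$ be the sum of $\varphi(M_v)$ over the words that use only the first $p$ letters of every block. Let $H$ be the sum of the absolute values of all the one-position sums in Definition 3. By Proposition 5, $H=0$ implies $F=0$. Therefore
$$|F|\le\varepsilon+C\varepsilon^{-c}H. \tag{1}$$

Now take blocks of any size, and functions $f_i$ with values in $[0,1]$. Apply Carathéodory's theorem for cones to the vectors $(M_a,g_a)\in\mathbb R^{p}$, with $g_a$ from Lemma 6. It expresses $X(f_i)$ as a sum of $p$ matrices of $\mathcal C$. Because the last coordinate is preserved, each of them lies in $w^2\mathcal K_1$. Do the same for $X(1-f_i)$.

The resulting $2p$ matrices have the same sum as the original block. So (1) gives
$$|\varphi(X(f_1)\cdots X(f_D))|\le\varepsilon+C\varepsilon^{-c}\max_{X\in\mathcal G}|\varphi(X)|.$$
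Splitting into positive and negative parts extends this to signed $f_i$, at the cost of a factor $2^D$. By convex separation, every product $X(f_1)\cdots X(f_D)$ lies within $C\varepsilon$ of $C\varepsilon^{-c}\operatorname{conv}(\pm\mathcal G)$.

By Lemma 6, each $M_v$ is a multiple of such a product, and the multipliers sum to at most $w^{2D}$. Rescale $\varepsilon$ and enlarge $c$. ∎

Applying Lemma 7 repeatedly along a trace would multiply its coefficients together. The next lemma prevents this growth by returning to a well-conditioned basis after each application. Let $\sigma_r$ denote the $r$-th largest singular value, with $\sigma_{w+1}=0$.

**Lemma 8** *There is a constant $c$ with the following property. Let $1\le r\le w$, $0<\varepsilon,\theta\le1/2$ and $\kappa=(n/(\varepsilon\theta))^c$. Suppose $T\le n$ blocks have sums satisfying*
$$\sigma_r(A_1\cdots A_T)\ge\theta,\qquad\sigma_{r+1}(A_s)\le1/\kappa\quad\text{for all }s<T.$$
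*Then they are $(2D(w^2+1),\kappa,\varepsilon)$-tame.*

**Proof:** Put $B_s=A_{s+1}\cdots A_T$. For $s<T$, let $\hat A_s$ be a best approximation of $A_s$ of rank at most $r$. Substochastic matrices have spectral norm at most $\sqrt w$, so $\sigma_r(\hat A_sB_s)\ge\theta/(2\sqrt w)$ when $c$ is large. Hence $\|xB_s\|_2\ge\theta\|x\|_2/(2w)$ for $x$ in the row space of $\hat A_s$. It follows that, for every matrix $Y$,
$$|YA_s|\le\frac C\theta\Big(|YA_sB_s|+\frac{|Y|}\kappa\Big). \tag{2}$$

Let $C_1$ be a large constant, on which the other constants below do not depend. Let $K$ be the coefficient bound of Lemma 7 for accuracy $\varepsilon_0=\varepsilon/(C_1n)$. Define
$$\tau_0=1,\qquad\tau_{k+1}=\frac{\varepsilon\theta\tau_k^2}{C_1nK^2}.$$

Write $\mathcal K_j(t)$ for the set $\mathcal K_j$ of the first $t$ blocks. The sets $\mathcal K_j(t)B_t$ increase with both $j$ and $t$. Let $k(t)$ be the largest $k\le w^2$ such that $\mathcal K_{2Dk}(t)B_t$ contains $k$ matrices spanning a parallelepiped of $k$-dimensional Euclidean volume at least $\tau_k$. The value $k=0$ always qualifies, and $k(t)$ is nondecreasing.

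For $t=0,D,2D,\dots$ we construct matrices $Y_u$, indexed by the words on the first $t$ blocks. With $k=k(t)$ and a constant $C_0$, they satisfy
$$Y_u\in g_u\mathcal K_{2Dk+D}(t),\qquad\sum_ug_u\le\frac{C_0K}{\tau_k},\qquad\sum_u|Y_u-M_u|\le\frac{\varepsilon t}n. \tag{3}$$
In particular $\sum_u|Y_u|\le w+1$. At $t=0$ we take the identity matrix.

*Case $t+D\ge T$ or $k(t+D)>k$.* Put $Y_{uv}=Y_uM_v$, where $v$ covers the next $\min(D,T-t)$ blocks. The error does not grow. By Lemma 6, the order grows by at most $D$ and the total weight by a factor of at most $w^2$. Either the construction ends, or $k$ increases and (3) is preserved because $\tau_{k+1}\le\tau_k/w^2$.

*Case $t+D<T$ and $k(t+D)=k$.* Choose $Q_1,\dots,Q_k\in\mathcal K_{2Dk}(t)$ such that the matrices $Q_jB_t$ have volume at least $\tau_k$. Expand the next $D$ blocks by Lemma 7. Each term has the form $X_{v,i}=XA_sX'$ with $t<s\le t+D$.

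The matrix $Y_uXA_sB_s$ lies in $g_u\mathcal K_{2D(k+1)}(t+D)B_{t+D}$. Since $k(t+D)=k$, its Euclidean distance from the span of the $Q_jB_t$ is at most $g_u\tau_{k+1}/\tau_k$. Let $\sum_j\beta_jQ_jB_t$ be its orthogonal projection onto that span. Cramer's rule gives
$$\sum_j|\beta_j|\le C|Y_u|/\tau_k. \tag{4}$$
Put $S=\sum_j\beta_jQ_jA_{t+1}\cdots A_s$. Then $Y_uXA_s-S$ has the form $YA_s$ with $|Y|\le C|Y_u|/\tau_k$. By (2),
$$|Y_uXA_s-S|\le\frac C{\theta\tau_k}\Big(g_u\tau_{k+1}+\frac{|Y_u|}\kappa\Big).$$

Define $Y_{uv}$ from $\sum_i\lambda_{v,i}Y_uX_{v,i}$ by replacing each $Y_uXA_sX'$ with $SX'$. Its order is at most $2Dk+D$. By (4), the new total weight is at most $C_0K/\tau_k$, and this is what fixes $C_0$. The old weights $g_u$ do not enter this bound. The added error is at most
$$(w+1)\varepsilon_0+\frac{CK}{\theta\tau_k}\Big(\frac{C_0K\tau_{k+1}}{\tau_k}+\frac{w+1}\kappa\Big).$$
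This is at most $\varepsilon/n$ if first $C_1$ and then $c$ are chosen large, because $K$ and $1/\tau_{w^2}$ are bounded by polynomials in $n/(\varepsilon\theta)$. For the same reason the final total weight is at most $\kappa$. ∎

**Proposition 9** *There are constants $c$ and $d=2^{O(w^3)}$ such that every sequence of $n$ blocks is $(d,(n/\varepsilon)^c,\varepsilon)$-tame for all $0<\varepsilon\le1/2$.*

**Proof:** Put $j=2D(w^2+1)$, $d_{w+1}=0$ and $d_r=j(d_{r+1}+1)$. We prove the following claim for $r=w,w-1,\dots,1$ and all $0<\varepsilon,\theta\le1/2$: a sequence of at most $n$ blocks, whose sums have a product with $\sigma_r\ge\theta$, is $(d_r,(n/(\varepsilon\theta))^{c_r},\varepsilon)$-tame.

Take $\kappa$ from Lemma 8 for accuracy $\varepsilon/2$. Read the blocks from left to right, and end a segment as soon as the product of its sums has $\sigma_{r+1}\le1/\kappa$. Any remaining blocks form the last segment.

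A segment without its last block is either empty or has $\sigma_{r+1}>1/\kappa$. For $r=w$ it is always empty. By induction and Lemma 6, every segment is therefore $(d_{r+1}+1,K',\varepsilon')$-tame for any small $\varepsilon'$, with $K'$ polynomial in $n\kappa/\varepsilon'$.

Regarded as blocks, the segments are $(j,\kappa,\varepsilon/2)$-tame by Lemma 8. In each matrix $X(f)$ used there, replace the word matrices of the at most $j$ relevant segments by their approximations. By telescoping, this changes $X(f)$ by at most $C\varepsilon'$. The result lies in $(K')^j\mathcal K_{d_r}$ for the original blocks. Taking $\varepsilon'=\varepsilon/(2C\kappa)$ proves the claim.

Finally take $r=1$ and $\theta=\varepsilon/w^2$. If the hypothesis $\sigma_1\ge\theta$ fails, then $\sum_v|M_v|\le\varepsilon$ and we can take $\tilde M_v=0$. ∎

**Proof of Theorem 2:** Place the two hidden components side by side. This at most doubles the width, and a direct sum of ordered matrices is ordered. The signed measure $P-P'$ then has density $yK_1(x_1)\cdots K_n(x_n)\mathbf 1$, where the entries of $y$ lie in $[-1,1]$.

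Approximate each $K_i$ in $L^1$ by a step function with finitely many steps, whose nonzero values are values of $K_i$. Scale it slightly so that its integral is substochastic. The integrals over its steps form a block. For $\nu(v)=yM_v\mathbf 1$, Proposition 9 gives
$$\|\nu\|\le\sum_v|M_v-\tilde M_v|+\sum_v|y\tilde M_v\mathbf 1|\le\varepsilon+(n/\varepsilon)^c\max_{|S|\le d}\|\nu_S\|.$$
The constants do not depend on the number of steps, so we may pass to the limit. ∎

### 4.4. Correctness of the Algorithm

**Proof of Theorem 3:** Let $\varepsilon_1$ be a small constant multiple of $\varepsilon/n$. With $c$ and $d$ from Theorem 2, put
$$K=(n/\varepsilon_1)^c,\qquad\eta=\varepsilon_1/K,\qquad\gamma=(\eta/n)^2,\qquad\zeta=\eta/(8d).$$
By Lemma 1(b), each stage has a set of at most $b=C|\Sigma|\gamma^{-1}\log(1/\zeta)$ *usual* rounded letters, which has probability at least $1-\zeta$ from every state. Put
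$$J=(C/\eta)^w,\qquad N_1=\lceil Jb/\varepsilon_1\rceil,\qquad N_0=\big\lceil C\eta^{-2}\big(b^d+Jb+\log(nN_1/\alpha)\big)\big\rceil .$$
These values give the stated bounds on samples and time.

For a node $q$, let $P(q)$ be the probability that a fresh rounded trace reaches $q$. Let $p(q,\cdot)$ and $F_q$ be the conditional laws of its next letter and of its suffix. Let $F_{qx}$ be the conditional law of the suffix after the pair $(q,x)$. Each $F_{qx}$ is the rounded trace distribution of the remaining stages, started from some distribution on $w$ states.

*Sampling error.* Suppose a distribution puts mass at least $1-\zeta'$ on $M$ points. By Cauchy–Schwarz and the bounded differences inequality, its empirical version from $N$ samples has $L^1$ error at most
$$2\zeta'+\sqrt{M/N}+\sqrt{2\log(1/\alpha')/N}$$
with probability at least $1-\alpha'$.

Suppose layer $i-1$ has at most $J$ nodes. At most $N_1$ pairs are examined in round $i$. Conditioned on which traces match a pair, their suffixes are independent samples of $F_{qx}$. So with probability at least $1-\alpha/n$, both of the following hold.

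1. Every examined empirical suffix law is within $\eta$ of $F_{qx}$ in $\Delta_d$.
2. The empirical law of the pair $(q,x)$ is within $\eta$ of its true law, with the sink counted as one outcome.

*Number of nodes.* By item 1, pairs that create different nodes have true suffix laws more than $2\eta$ apart. Their distributions on the $w$ states are then also more than $2\eta$ apart. A packing bound shows that layer $i$ has at most $J$ nodes. By induction, items 1 and 2 hold in all rounds with probability at least $1-\alpha$.

*Merging error.* Two pairs sent to the same node have true suffix laws within $10\eta$ in $\Delta_d$. Smoothing acts on each letter separately. So by Lemma 1(a), their unrounded suffix laws are within $10\eta+Cn\sqrt\gamma=O(\eta)$ in $\Delta_d$. By Theorem 2 they are within $\varepsilon_1+O(K\eta)=O(\varepsilon_1)$ in $L^1$. Since $F_{q'}$ is a mixture of the laws of the pairs sent to $q'$, we obtain $\|F_{qx}-F_{\delta(q,x)}\|=O(\varepsilon_1)$.

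*Discarded pairs.* Discarded pairs with a usual letter have empirical mass at most $Jb/N_1\le\varepsilon_1$. All discarded pairs together therefore have true mass at most $\varepsilon_1+\eta+\zeta$.

*Total error.* Let $e(q)$ be the $L^1$ distance between $F_q$ and the law generated by the learned automaton from $q$. Then
$$e(q)\le\|p(q,\cdot)-\hat p(q,\cdot)\|+2\sum_{x\text{ discarded}}p(q,x)+\sum_{x\text{ kept}}p(q,x)\big(O(\varepsilon_1)+e(\delta(q,x))\big).$$
Multiply by $P(q)$ and sum over a layer. By item 2, the first term contributes at most $2\eta$. Hence $\sum_qP(q)e(q)$ exceeds the corresponding sum for the next layer by at most $O(\varepsilon_1)$, and the error at the root is $O(n\varepsilon_1)$.

Smoothing does not increase this distance, and Lemma 1(a) adds $O(\eta)$. The total is at most $\varepsilon$. ∎

## 5. Examples and Lower Bounds

**Hidden Queues and Redundant Systems** A finite queue with silent arrivals and departures moves on a path. By (T2), its visible events may act by any TN matrix, such as an increment, a decrement, a reset or any order-preserving map. Their rates may depend arbitrarily on the queue length. The number of working units in a redundant system also moves on a path, and adding irreversible failure modes keeps the graph path-like. For a fixed number of hidden values, Theorem 3 covers all these components, with rates that may change at every stage.

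**Tandem Queues and Other Graphs** Two hidden queues in tandem contain the cycle $(0,0)\to(1,0)\to(0,1)\to(0,0)$. With worst-case rates in each stage, such a graph is already hard.

In *learning parity with noise*, one must recover $s\in\{0,1\}^k$ from samples $(x,\langle s,x\rangle\oplus e)$. Here $x$ is uniform, and $e$ is an independent bit that equals $1$ with a fixed probability in $(0,1/2)$.

**Theorem 10** *Suppose $G$ is not path-like and $|L|\ge2$. A polynomial-time algorithm that learns staged CTMCs over $G$ in total variation, and returns an explicit CTMC, yields a polynomial-time algorithm for parity with noise. This holds even if labeled transitions never change the hidden value.*

**Proof:** We use the encoding of [13], and implement a bit flip by means of spare states, as in [17].

Take a strongly connected component that is not a birth–death path. If it has no directed cycle of length at least three, then it is a tree with edges in both directions, and some vertex has three neighbors. In either case, two tokens can exchange positions by moving along edges one at a time, without meeting:

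- On a cycle $0,1,\dots,m-1$, move one token from $1$ to $m-1$, then the other from $0$ to $1$, then the first to $0$.
- At a branching vertex, place the tokens on two neighbors and use the third as a siding.

Let the exchange take $h$ moves, and call the two positions $z_0$ and $z_1$.

The chain starts at $z_0$, and the total rate of labeled transitions is $1$ in every state. For each $j\le k$, one stage sets the state label to a uniform bit $x_j$, and the next $h$ stages keep this label. If $s_j=x_j=1$, the $r$-th of these stages has a single silent transition, namely the $r$-th move of the exchange, at rate $2^k$. Otherwise it has none. The last stage sets the label to $b\oplus e$ if the hidden value is $z_b$, and sets it arbitrarily otherwise.

The stage durations are independent unit exponentials. A required silent move is missed with probability at most $2^{-k}$. So a trace can be simulated from a noisy parity sample with error $O(n2^{-k})$. This error is negligible over polynomially many traces.

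From the learned CTMC we can compute the probability of any label sequence by linear algebra. Let $g(x)$ be the more probable last bit after $x$. If $\varepsilon$ is a small enough constant, then $g(x)=\langle s,x\rangle$ for at least nine tenths of all $x$. We recover $s_j$ by a majority vote of $g(x)\oplus g(x')$ over random pairs $x,x'$ that differ exactly in bit $j$. ∎

**Dependence on the Width** A path with $k+1$ vertices can count the indices with $s_j=x_j=1$, and the last stage can report the parity of the count with noise. Unless noisy parity is easy, the running time in Theorem 3 therefore cannot be polynomial in $w$ as well.

**Necessity of Total Nonnegativity** On a path, Theorem 2 does not extend to any larger class of kernels that is closed under products.

**Proposition 11** *Let $X$ be a nonnegative square matrix with a negative minor. Allow labeled transitions to act by products of $X$ and TN matrices. Then for every $d$ there are staged chains with $\Delta_d(P,P')=0$ and $P\ne P'$.*

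**Proof:** Selecting rows and columns in order, and rescaling rows, are multiplications by TN matrices. We thus obtain, on a subset of the hidden values, a stochastic matrix $X'$ with negative determinant. It has a real left eigenvector $y$ with eigenvalue $-\lambda<0$. Necessarily $y\mathbf 1=0$, so after scaling, $y$ is the difference of two initial distributions.

In each of $d$ stages, emit $a$ and apply $X'$ at rate $1$, or emit $b$ and do nothing at rate $\lambda$. Let one more stage reveal the hidden value. The two initial distributions give different trace distributions. However, summing over any one of the $d+1$ stages annihilates their difference. ∎

## 6. Conclusion and Future Work

Assuming that noisy parity is hard, we have classified the fixed hidden graphs over which staged CTMCs, with a fixed set of at least two state labels, can be learned in polynomial time. They are exactly the graphs whose strongly connected components are birth–death paths. On these graphs, state merging with a test of bounded order gives a finite-sample guarantee for all trace properties at once.

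The result is theoretical and we have not implemented the algorithm. The order $d$ is large, and the exponent obtained from the Łojasiewicz inequality is not explicit. It would be useful to know whether both can be made polynomial in $w$. We also leave open whether the output can be required to be a chain over $G$, and whether the number of visible state labels can grow with $n$.
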